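# Global Convergence of Jointly Trained MRL-Filters with Clipped Weights and a Randomized Rank Step

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pessoa and Maragos gave step-size conditions for least mean squares (LMS) training of morphological/rank/linear (MRL)-filters. Each condition concerns one of four parameter sets, with the other three known, and three of the conditions are only necessary. We prove a sufficient condition for identifying all four sets together, from every initial condition in a design box. The input may be read through a sliding window and need not be stationary, but its conditional density must be bounded above and away from zero. The box must contain the target, confine the structuring element to less than half of the signal range, and exclude the mixing values 0 and 1. The algorithm clips the weights, randomizes the rank step, and freezes one gain. Below an explicit step-size bound it converges almost surely at an exponential rate on noiseless data, and it is stable under bounded noise. The original gain is also covered, for sufficiently small steps. For independent windows, we show that the bound is sharp for stability and that the worst-case transient lasts exp(Θ(1/μ)) iterations for step size μ.**

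***Index Terms*—Adaptive filtering, global convergence, LMS algorithm, mathematical morphology, rank filters, system identification.**

## I. INTRODUCTION

Morphological and rank filters remove impulses while keeping edges, whereas linear filters cope well with Gaussian noise. The MRL-filter of Pessoa and Maragos [1] mixes the two. Its parameters are a structuring element, an integer rank, a vector of linear coefficients, and a mixing parameter. They are trained by an LMS algorithm that extends the work of Salembier [2]. The resulting problem is nonsmooth, nonconvex, and partly discrete. The relevant work falls into four groups:

1) the step-size conditions of [1, Propositions 4–7];
2) recent analyses and surrogate updates for morphological and rank layers [3]–[5];
3) linear convergence for max-affine regression [6], [7] and for differences of max-affine functions [8];
4) global convergence of stochastic gradient descent for phase retrieval [9] and for abstract models of gradient noise [10].

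Group 1 assumes noiseless data and three parameter sets fixed at their true values. Only its condition for the rank is sufficient. Group 2 keeps the rank fixed, and [4] lists learning it as future work. Group 3 gives polynomial sample bounds, but needs independent samples and a start near the target, supplied by a separate procedure. In group 4, the closest result [10] assumes noise that can carry the iterate near the optimum in one jump. An LMS step on bounded signals has length $O(\mu)$, so that assumption fails here. We know of no earlier convergence theorem for the joint training of an MRL-filter.

Under Definitions 2 and 4 below, we obtain:

1) a conservation law that prevents global convergence of the unsmoothed algorithm of [1] when no ties occur, together with a local convergence theorem for that algorithm;
2) global convergence of a modified algorithm, for all four parameter sets, overlapping windows, and any memory length, under an explicit step-size bound;
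3) examples showing that this bound and the dependence of the transient on the step size cannot be improved in general.

Several tools are borrowed. The weighted norm below is the usual device for bilinear models in adaptive control [11]. Combining local attraction with reachability follows [10] and the control approach to Markov chains [12]. We also use averaging [13], the idea of stochastic rounding [14], and an exponential drift bound [15]. The main new ingredient is a family of three-level periodic signals that steer both the rank and the weights to their targets through a sliding window.

Section II sets up the model and these signals. Section III describes the algorithms, Section IV states the convergence results, and Section V works out an example for images. All proofs are in the appendices.

## II. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm and $u_j$ for the $j$th unit vector. The window size is $n\ge2$.

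*Definition 1—MRL-Filter [1]:* Let $\mathcal R_r$ return the $r$th largest component of a vector. For $w=(a,b,\lambda)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$ and a window $x\in[0,1]^n$, put

$$y_r(x;w)=\lambda\alpha+(1-\lambda)\beta,\qquad \alpha=\mathcal R_r(x+a),\qquad \beta=b\cdot x. \tag{1}$$

The rank indicator vector $c$ is the uniform probability vector on $\{j:x_j+a_j=\alpha\}$.

*Definition 2—Design Box:* A design box $K$ is a product of compact intervals, one for each coordinate of $w$, with two restrictions.

- The intervals for $a_1,\dots,a_n$ lie in a common interval of length $h<1/2$.
- The interval $\Lambda$ for $\lambda$ excludes 0, and it excludes 1 if $b$ is trained.

The target is a pair $(w^*,r^*)$ with $w^*\in K$. Coordinatewise clipping to $K$ is denoted by $\Pi$.

Any of $a,r,b,\lambda$ may be left untrained. It is then held at its target value. For an untrained real parameter set, the intervals are single points and the corresponding terms are deleted from (2)–(4).

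*Definition 3—Update Direction and Weighted Norm:* For a gain $\gamma\in\Lambda$, put

$$g=\big(\gamma c,\ (1-\gamma)x,\ \alpha-\beta\big), \tag{2}$$

$$\langle z,z'\rangle=\frac{\lambda^*}{\gamma}\,z_a\cdot z'_a+\frac{1-\lambda^*}{1-\gamma}\,z_b\cdot z'_b+z_\lambda z'_\lambda, \tag{3}$$

$$G(\gamma)=\max\big\{\gamma\lambda+(1-\gamma)(1-\lambda)|x|^2+(\alpha-\beta)^2\big\}. \tag{4}$$

The maximum is over $x\in[0,1]^n$, $w\in K$, and all ranks (only $r^*$ if the rank is untrained). The norm $\|\cdot\|$ of (3) is equivalent to $|\cdot|$, uniformly in $\gamma,\lambda^*\in\Lambda$. It is used only in the analysis. For $\gamma=\lambda$, the vector $g$ is the gradient used in [1].

*Proposition 1:* For $w\in K$, we have $\|g\|^2\le G(\gamma)$, and $\Pi$ is nonexpansive in $\|\cdot\|$. If $x+a$ and $x+a^*$ attain their $r$th rank at the same single position, then

$$\langle g,w^*-w\rangle=y_r(x;w^*)-y_r(x;w).$$

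*Proof:* Appendix A.

Let $n=m\ell$. A signal is a sequence of columns $s(i)\in[0,1]^m$, and its windows are

$$x(i)=\big(s(i-\ell+1),\dots,s(i)\big).$$

The case $m=1$ is a one-dimensional signal, $m=\ell$ is a square window moving along an image strip, and $\ell=1$ gives nonoverlapping windows.

*Proposition 2:* There are $N,\zeta,\kappa_0>0$, depending only on $m,\ell,K$, and for each rank $r$ an $N$-periodic *test signal* $s^r$ with samples in $[\zeta,1-\zeta]$, as follows. Consider any stretch of signal whose samples are within $\zeta$ of those of $s^r$.

a) In each window, $x+a$ attains its $r$th rank at a single position. This position depends neither on $w\in K$ nor on the perturbation of $s^r$.

b) For any $N$ consecutive windows, all $w,w^*\in K$, and all $r^*$,

$$\sum_k\big[y_r(x(k);w)-y_{r^*}(x(k);w^*)\big]^2\ge\kappa_0\big(|w-w^*|+|r-r^*|\big)^2. \tag{5}$$

*Proof:* Appendix B.

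The test signals serve only in the proofs. The algorithm does not choose its input.

*Definition 4—Training Data:* Let $\mathcal F_i$ be the history before step $i$. For $i\ge0$, the conditional density $f_i$ of $s(i)$ given $\mathcal F_i$ exists and satisfies

$$0<f_-\le f_i\le f_+<\infty\quad\text{on }[0,1]^m. \tag{6}$$

Columns with negative indices are arbitrary and fixed. The desired output is

$$d(i)=y_{r^*}(x(i);w^*)+v(i),\qquad |v(i)|\le\epsilon.$$

The disturbance $v(i)$ need not be centered or independent of the input.

## III. ADAPTIVE DESIGN

Fix a memory $M\ge1$. At step $i$, sums over $k$ run from $i-M+1$ to $i$. The errors

$$e_k=d(k)-y_{r(i)}(x(k);w(i))$$

and the directions $g_k$ are evaluated at the current parameters.

The unsmoothed algorithm of [1] takes $\gamma=\lambda(i)$ and encodes the rank by a real variable $\rho$:

$$w(i+1)=w(i)+\frac\mu M\sum_k e_kg_k, \tag{7}$$

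$$\rho(i+1)=\rho(i)+\frac\mu M\sum_k\lambda(i)e_k\Big(1-\frac{n_k}{n}\Big),\qquad r=\Big\lfloor n-\frac{n-1}{1+\exp(-\rho)}+\frac12\Big\rfloor. \tag{8}$$

Here $n_k$ counts the components of $x(k)+a(i)$ equal to $\alpha$. A tie means $n_k>1$. Training $a$ and $\rho$ together creates an obstruction that a one-set analysis cannot reveal.

*Proposition 3:* Along every trajectory of (7), (8) without ties,

$$\rho(i)-\Big(1-\frac1n\Big)\sum_j a_j(i)$$

is constant. Hence, for each target and each $a(0)$, there is a half-line of values $\rho(0)$ from which no such trajectory has $(a(i),r(i))\to(a^*,r^*)$, whatever $\mu$ is. If $\ell=M=1$ and (6) holds, ties have probability zero.

*Proof:* Appendix C.

We therefore let the rank move in the direction suggested by (8), but at random times. We also clip the weights, since a coefficient far from the others is never selected or updated [3]. The modified algorithm is

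$$w(i+1)=\Pi\Big(w(i)+\frac\mu M\sum_k e_kg_k\Big), \tag{9}$$

$$r(i+1)=r(i)\mp1\quad\text{with probability}\quad\frac1M\sum_k\min\Big\{\frac12,\ \mu\big(\pm\lambda(i)e_k\big)^+\Big\}. \tag{10}$$

The draw uses fresh randomness after $d(i)$ is observed. Moves leaving $\{1,\dots,n\}$ are discarded. In all remaining cases the rank is unchanged, and this has probability at least $1/2$.

We consider a *frozen gain*, where $\gamma$ is any fixed number in $\Lambda$, and the original *running gain* $\gamma=\lambda(i)$. They give the same recursion when $\lambda$ is untrained or is the only real parameter trained.

## IV. CONVERGENCE CONDITIONS

The identification error is $\mathcal E(i)=|w(i)-w^*|+|r(i)-r^*|$.

*Proposition 4 (Main Result):* Assume Definitions 2 and 4, and train any subset of $a,r,b,\lambda$ by (9), (10).

a) Use a frozen gain $\gamma$, and let $\bar\mu>0$ satisfy $\bar\mu\,G(\gamma)<2$. There is a constant $C$, depending only on $m,\ell,M,K,f_\pm,\gamma,\bar\mu$, such that for every $0<\mu\le\bar\mu$, every target, every initial condition with $w(0)\in K$, and all $i\ge0$,

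$$\mathbb E\sqrt{\mathcal E(i)}\le C\exp(-i/\tau)\sqrt{\mathcal E(0)}+\tau\sqrt\epsilon,\qquad \tau=\exp(C/\mu). \tag{11}$$

If $\epsilon=0$, then almost surely $r(i)=r^*$ for all large $i$, and

$$\limsup_{i\to\infty}\frac1i\log|w(i)-w^*|\le-\frac\mu C. \tag{12}$$

b) The same conclusions hold with the running gain for $0<\mu\le\mu_0$, where $\mu_0>0$ and $C$ depend only on $m,\ell,M,K,f_\pm$.

*Proof:* Appendix D.

The necessary conditions in [1] come from requiring that an update shrink the error when only $a$, only $b$, or only $\lambda$ is trained. In the worst case over our signal range and box, these requirements give the bounds

$$\mu_a=\frac2{\max\lambda^2},\qquad \mu_b=\frac2{n\max(1-\lambda)^2},\qquad \mu_\lambda=\frac2{\max(\alpha-\beta)^2}.$$

By Proposition 4a, each bound is sufficient for its own clipped one-set problem. Moreover, $G(\gamma)\le2/\mu_a+2/\mu_b+2/\mu_\lambda$. With a frozen gain, all four sets are therefore identified jointly whenever

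$$\frac1\mu>\frac1{\mu_a}+\frac1{\mu_b}+\frac1{\mu_\lambda}. \tag{13}$$

The rank contributes no term to (13). The next result shows that both the step-size bound and the form of $\tau$ are best possible in general.

*Proposition 5:* Let $\ell=1$ and $\epsilon=0$.

a) Use a frozen gain with $\mu G(\gamma)>2$, and let the intervals of all trained real parameters have positive length. For every $M$, there are a target and an independent, identically distributed (i.i.d.) input satisfying (6) for which no bound $\mathbb E\sqrt{\mathcal E(i)}\le C\sqrt{\mathcal E(0)}$ holds for all $i$ and all initial conditions.

b) Let $n=3$, $M=1$, $r=2$, $\lambda=1$, and train only $a\in[-0.2,0.2]^3$. There are a target, an initial condition, an i.i.d. input satisfying (6), and $\kappa>0$ such that, for all sufficiently small $\mu$,

$$\mathbb P\big\{\mathcal E(i)\ge1/4\text{ for all }i\le\exp(\kappa/\mu)\big\}\ge1-\exp(-\kappa/\mu).$$

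In this example the mean squared error has a local minimum that is not global.

*Proof:* Appendix E.

Thus Proposition 4 holds even when the mean squared error has spurious local minima. Near the target, none of our modifications is needed.

*Proposition 6:* Assume Definition 4 with $\epsilon=0$. Let $\lambda^*\notin\{0,1\}$ and $\max_j a_j^*-\min_j a_j^*<1/2$. Let $\rho(0)$ be interior to the set that (8) maps to $r^*$, and suppose that

$$0<\mu\max_{x\in[0,1]^n}\big\{(\lambda^*)^2+(1-\lambda^*)^2|x|^2+(\mathcal R_{r^*}(x+a^*)-b^*\cdot x)^2\big\}<2.$$

There is a constant $C$, independent of $w(0)$, such that with probability at least $1-C|w(0)-w^*|^{1/2}$ the original algorithm (7), (8) keeps the rank $r^*$ and $w(i)\to w^*$ exponentially.

*Proof:* Appendix F.

## V. APPLICATIONS IN IMAGE PROCESSING

The examples in this section are analytical.

### A. Admissible Images

Take any infinite image strip of height $m$ with values in $[0,1]$. Independently at each pixel, with probability $p>0$, replace the value by a uniform sample. Otherwise add Gaussian noise of fixed positive variance, conditioned to keep the value in $[0,1]$. This is a range-preserving version of the hybrid noise in [1]. The result satisfies (6) with $f_-=p^m$, so no statistical model of the underlying image is needed.

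### B. System Identification

Consider a $3\times3$ filter with $a_j\in[-0.2,0.2]$, $b_j\in[0,1]$, $\Lambda=[0.2,0.8]$, and frozen gain $\gamma=1/2$. The first two terms of (4) sum to at most $3.7$, and $|\alpha-\beta|\le9.2$. Hence $G\le88.34$. With noiseless desired outputs, every $0<\mu\le0.022$ almost surely identifies every filter in this box, including its rank, from every start in the box.

For comparison, start (7), (8) from the flat median $a=0$, $\rho=0$. Let the target have $r^*=5$ and $a_j^*=0.04$ for all $j$. If there are no ties and $a(i)\to a^*$, Proposition 3 forces $\rho(i)\to0.32$. But rank 5 requires $|\rho|\le\log(9/7)<0.26$. The original algorithm therefore cannot identify this target along such a trajectory.

## VI. CONCLUSIONS

For the inputs and boxes considered here, the one-set conditions of [1] combine into a sufficient condition for global identification of the whole filter by the modified algorithm. The result allows overlapping windows, nonstationary inputs, arbitrary memory, and bounded disturbances.

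We have not tracked the dependence of the constants on $n$, and we make no polynomial-time claim. Quantized inputs and smoothed rank indicators are not covered. It remains open whether the restriction $h<1/2$ can be relaxed, and whether the running gain converges globally throughout the range (13).

## APPENDIX A
## PROOF OF PROPOSITION 1

The weights in (3) are positive by Definition 2, and

$$\|g\|^2=\gamma\lambda^*|c|^2+(1-\gamma)(1-\lambda^*)|x|^2+(\alpha-\beta)^2.$$

This is at most $G(\gamma)$ because $|c|\le1$ and $(a,b,\lambda^*)\in K$. Clipping is nonexpansive in each coordinate, hence in every diagonal norm.

Let $\alpha^*=\mathcal R_r(x+a^*)$ and $\beta^*=b^*\cdot x$. Then

$$y_r(x;w^*)-y_r(x;w)=\lambda^*(\alpha^*-\alpha)+(1-\lambda^*)(\beta^*-\beta)+(\lambda^*-\lambda)(\alpha-\beta).$$

If the selected positions agree, then $\alpha^*-\alpha=c\cdot(a^*-a)$, and the right side is $\langle g,w^*-w\rangle$. ∎

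## APPENDIX B
## PROOF OF PROPOSITION 2

Put $\omega=(1/2-h)/3$. Call the intervals $(0,\omega)$, $(1/2-\omega,1/2+\omega)$, and $(1-\omega,1)$ low, middle, and high. The gaps between them exceed $h$.

Label an $m\times\ell$ array with $r-1$ high entries, one middle entry, and $n-r$ low entries. Concatenate its $m$ cyclic row shifts, and repeat periodically. Any $\ell$ consecutive columns contain one shifted copy of each original column, so every window has the same label counts. During one period of $n$ windows, the middle label visits every position once.

Let $O_j$ be the open box of windows that obey the labeling whose middle position is $j$. On $O_j$, for every $w\in K$, the $r$th rank is attained only at $j$. Thus

$$y_r(x;w)=\big(\lambda u_j+(1-\lambda)b\big)\cdot x+\lambda a_j.$$

Write $\vartheta=(1-\lambda)b-(1-\lambda^*)b^*$. We now choose finitely many windows in $\bigcup_jO_j$.

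*Equal ranks.* Choose $n+1$ affinely independent points in each $O_j$. The output differences at these points bound, up to a constant factor, the quantities

$$|(\lambda-\lambda^*)u_j+\vartheta|\quad\text{and}\quad|\lambda a_j-\lambda^*a_j^*|.$$

The factor is uniform under small perturbations of the points. Subtracting the vectors for two values of $j$ bounds $|\lambda-\lambda^*|$, and then $|\vartheta|$. Now $\lambda$ is bounded away from 0, and from 1 if $b$ is trained. Hence $|a-a^*|$ and $|b-b^*|$ are bounded in the same way.

*Unequal ranks.* We claim that $y_r(\cdot;w)$ and $y_{r^*}(\cdot;w^*)$ cannot agree on $\bigcup_jO_j$. Suppose they do. In each $O_j$, take a point where $x+a^*$ has distinct components. Its $r^*$th rank is at some position $j'\ne j$. Equality of the gradients in $x$ gives

$$\vartheta=\lambda^*u_{j'}-\lambda u_j.$$

Thus $\vartheta_j=-\lambda$ for every $j$, while $\vartheta_{j'}=\lambda^*$. This is impossible because $\lambda\lambda^*>0$.

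Each pair $(w,w^*)$ is therefore distinguished by some window, and the same window distinguishes all nearby pairs. By compactness of $K^2$, finitely many windows give a sum of squared differences bounded away from zero, for all pairs and all $r^*\ne r$. This persists under small perturbations of the windows.

Place all the chosen windows at disjoint locations of the label pattern that carry the matching labels. Fill the other locations with interval midpoints. Repeat with a period $N$ that is a multiple of $n$ and is common to all $r$. For small $\zeta$, both a) and b) follow, using the boundedness of $K$ when $r\ne r^*$. ∎

## APPENDIX C
## PROOF OF PROPOSITION 3

The components of $c$ sum to one, so (7) changes $\sum_ja_j$ by $(\mu/M)\sum_k\lambda(i)e_k$. Without ties, (8) changes $\rho$ by $1-1/n$ times this amount. If $a(i)\to a^*$, then

$$\rho(i)\to\rho(0)+\Big(1-\frac1n\Big)\sum_j\big(a_j^*-a_j(0)\big).$$

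For all sufficiently large $\rho(0)$, the limiting rank is 1. For all sufficiently negative $\rho(0)$, it is $n$. At least one of these differs from $r^*$. If $\ell=M=1$, the window has a density given $\mathcal F_i$, so ties have probability zero. ∎

## APPENDIX D
## PROOF OF PROPOSITION 4

The letters $C$ and $\kappa$ denote positive constants that may change between occurrences. They never depend on $\mu$, $\epsilon$, the time, the target, or the initial condition. Since $\mathcal E$ is bounded, it suffices to prove (11) for $\epsilon\le\epsilon_0$, where $\epsilon_0\le1$ is a constant chosen below.

For the frozen gain, put $\gamma_0=\gamma$. For the running gain, put $\gamma_0=\lambda^*$ and first fix $\bar\mu$ with $\bar\mu\max_\Lambda G\le1$. We use the norm (3) with gain $\gamma_0$, and fix $\theta>0$ with $\bar\mu G(\gamma_0)\le2-\theta$. Steps 1 and 2 use no other restriction on $\bar\mu$. Write

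$$D(t)=\|w(t)-w^*\|,\qquad Q(t)=\frac1M\sum_ke_k^2,\qquad L=\ell+M,\qquad T_0=L+N.$$

### Step 1: Two Deterministic Estimates

For the frozen gain, Proposition 1 and convexity give

$$D(t+1)^2\le\frac1M\sum_k\|w(t)-w^*+\mu e_kg_k\|^2.$$

Expanding, and using $\mu\|g_k\|^2\le2-\theta$, we obtain

$$D(t+1)^2\le D(t)^2-\theta\mu Q(t)+\frac{2\mu}M\sum_ke_k\big(e_k-\langle g_k,w^*-w(t)\rangle\big). \tag{D.1}$$

Next, with either gain, consider at most $T_0$ steps that start at time $i$ and have constant rank $r$. Let $S=\sum_tQ(t)$ over these steps. The directions are bounded, so $|w(t)-w(i)|\le C\sqrt S$. The output is Lipschitz in $w$, and hence

$$\sum_t\big[d(t)-y_r(x(t);w(i))\big]^2\le CS.$$

If the windows $x(t)$ include $N$ consecutive windows of a signal within $\zeta$ of $s^r$, then (5) yields

$$\mathcal E(i)^2\le C(S+\epsilon^2). \tag{D.2}$$

### Step 2: Contraction Near the Target

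We will choose a small $\eta>0$, and then a much smaller $\delta>0$. Two samples at distinct locations form a *near tie* if their difference is within $\eta$ of some $a_j^*-a_l^*$. Let $Z(i)$ indicate a near tie among the $L$ columns preceding time $i$. For a constant $H>0$ chosen below, define

$$W(i)=\min\Big\{1,\ \big(\exp(H\mu Z(i))\,D(i)^2/\delta^2\big)^{1/4}\Big\}\quad\text{if }r(i)=r^*,$$

and $W(i)=1$ otherwise. The factor containing $Z$ accounts for samples that are already in the window. We claim that

$$\mathbb E[W(i+T_0)\mid\mathcal F_i]\le(1-\kappa_*\mu)W(i)+C\sqrt\epsilon\quad\text{on }\{W(i)<1\}, \tag{D.3}$$

for a constant $0<\kappa_*<1/\bar\mu$.

Suppose $W(i)<1$, so that $r(i)=r^*$ and $D:=D(i)<\delta$. Run a copy of the recursion for $T_0$ steps on the same data, with the rank held at $r^*$. In this step, $D(t)$ and $e_k$ refer to the copy, and $D'$ is its final distance. Since $|e_k|\le CD(t)+\epsilon$, throughout the block

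$$D(t)+|e_k|\le C(D+\epsilon). \tag{D.4}$$

The true recursion agrees with the copy unless its rank moves. By (10), that has probability at most $C\mu(D+\epsilon)$.

If $\epsilon>\delta D$, these bounds give $\mathbb E[W(i+T_0)\mid\mathcal F_i]\le C\sqrt\epsilon$, with $C$ depending on $\delta$. This proves (D.3) in that case.

Now let $\epsilon\le\delta D$. For the rest of this step, constants are independent of $\eta$ and $\delta$. Each update has length at most $C\mu D$, so in all cases

$$D'^2\le\exp(C_1\mu)D^2. \tag{D.5}$$

Let $A$ be the event that all $T_0$ new columns are within $\zeta$ of $s^{r^*}$. Let $B$ be the event that a new sample forms a near tie with another new sample or with a sample in the preceding $L$ columns. By (6),

$$\mathbb P(A\mid\mathcal F_i)\ge(f_-\zeta^m)^{T_0},\qquad \mathbb P(B\mid\mathcal F_i)\le C\eta.$$

Also $Z(i+T_0)\le1_B$, because $T_0\ge L$.

Suppose that $Z(i)=0$ and that $B$ fails. In every window used, the components of $x+a^*$ then differ by more than $\eta$. Meanwhile $|a(t)-a^*|\le C\delta<\eta/2$. Proposition 1 therefore gives $e_k-\langle g_k,w^*-w(t)\rangle=v(k)$ for the frozen gain, and (D.1) becomes

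$$D(t+1)^2\le D(t)^2-\theta\mu Q(t)+C\mu\delta D^2.$$

This inequality also holds for the running gain. Indeed, replacing $\lambda(t)$ by $\lambda^*$ in the gain changes an update by at most $C\mu D^2$, and so changes the squared distance by at most $C\mu D^3\le C\mu\delta D^2$.

On $A$, (D.2) gives $S\ge\kappa D^2$ once $\delta$ is small. Summing over the block, we get

$$D'^2\le\exp\big(\mu(C_2\delta-\kappa_11_A)\big)D^2\quad\text{if }Z(i)=0\text{ and }B\text{ fails}. \tag{D.6}$$

Set $H=C_1+\kappa_1$ and $Y=C_2\delta-\kappa_11_A+2H1_B$. In every case,

$$\exp(H\mu Z(i+T_0))D'^2\le\exp(\mu Y)\exp(H\mu Z(i))D^2.$$

This follows from (D.5) if $Z(i)=1$ or $B$ occurs, and from (D.6) otherwise. Since $\mu\le\bar\mu$,

$$\exp(\mu Y/4)\le1-\kappa\mu1_A+C\mu(\delta+1_B).$$

A rank move contributes at most $C\mu D\le C\mu\delta W(i)$ to the expectation of $W(i+T_0)$. Therefore

$$\mathbb E[W(i+T_0)\mid\mathcal F_i]\le\big(1-\kappa\mu+C\mu(\eta+\delta)\big)W(i).$$

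Choosing $\eta$ and then $\delta$ small proves (D.3). Both are now fixed, independently of $\mu$.

### Step 3: Steering by a Test Signal

Fix $0<\delta'\le1$. Constants may now depend on $\delta'$. A *nominal run* starts from any point of $K$, holds the rank at $r$, takes all its windows from $s^r$ at any initial phase, and has $v=0$.

Put $\psi=\operatorname{sgn}(\lambda^*(r-r^*))$. For a threshold $\sigma>0$, call a step *successful* if

- $r=r^*$ and $D(t)\le\delta'$, or
- $r\ne r^*$ and $\psi e_k>\sigma$ for one of the $M$ errors in use.

We claim that, for small fixed $\sigma$, every nominal run has a successful step within $C/\mu$ steps. For the running gain, the claim requires $\mu\le\mu_0$.

Let $\tilde e_k=y_r(x(k);w^*)-y_r(x(k);w)$. By Propositions 1 and 2a, $\tilde e_k=\langle g_k,w^*-w\rangle$ whenever (2) and (3) use the same gain. Order statistics are monotone in the rank, so

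$$e_k-\tilde e_k=\lambda^*(\mathcal R_{r^*}-\mathcal R_r)(x(k)+a^*)=\psi h_k,\qquad 0\le h_k\le C.$$

Consequently,

$$\psi e_k\le2\sigma\quad\Longrightarrow\quad e_k(e_k-\tilde e_k)\le C\sigma. \tag{D.7}$$

*Frozen gain.* Consider $N$ steps without success. By (D.1) and (D.7), $D^2$ decreases by at least $\mu(\theta S-C\sigma)$. By (D.2), $S\ge\kappa\delta'^2$. For small $\sigma$, the decrease is thus at least $\kappa\mu$. Since $K$ is bounded, the claim follows.

*Running gain.* On the test signal, each $e_k$ is a polynomial in $w\in K$, and $g_k=-\nabla e_k$. Step $t$ is

$$w\mapsto\Pi(w-\mu\nabla F_t(w)),\qquad F_t=\frac1{2M}\sum_{k=t-M+1}^te_k^2.$$

The average of $F_t$ over a period is $F=(2N)^{-1}\sum_{k=1}^Ne_k^2$. Consider first the averaged recursion

$$z(t+1)=\Pi\big(z(t)-\mu\nabla F(z(t))\big),\qquad z(0)=w(0).$$

Call $z$ *unfinished* if $r=r^*$ and $\|z-w^*\|>\delta'/2$, or if $r\ne r^*$ and $\psi e_k(z)\le2\sigma$ for all $k$. At such a point, (5) gives $F(z)\ge\kappa\delta'^2$.

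Let $P$ be the diagonal matrix of (3) with gain equal to the mixing parameter of $z$, and let $q=P(w^*-z)$. By (D.7), for small $\sigma$,

$$-\nabla F(z)\cdot q=\frac1N\sum_{k=1}^Ne_k\tilde e_k\ge2F(z)-C\sigma\ge\kappa.$$

The entries of $P$ are positive and bounded, and $K$ is a box. Hence $z+\chi q\in K$ for all $\chi\ge0$ below a fixed constant. If $1/\mu$ exceeds the Lipschitz constant of $\nabla F$ on $K$, the next iterate $z^+$ satisfies

$$F(z^+)\le F(z)+\min_{z'\in K}\Big\{\nabla F(z)\cdot(z'-z)+\frac{|z'-z|^2}{2\mu}\Big\},$$

because $z^+$ attains this minimum. Take $z'=z+\chi q$, with $\chi$ a small constant multiple of $\mu$. Then $F(z^+)\le F(z)-\kappa\mu$. So at some time $t_1\le C/\mu$, the point $z(t_1)$ is not unfinished.

To compare the two recursions, let $\xi(t)=w(t)-z(t)$ and $\phi_t=\nabla F-\nabla F_t$. Nonexpansiveness gives

$$|\xi(t+1)|^2\le(1+C\mu)|\xi(t)|^2+2\mu\,\xi(t)\cdot\phi_t(z(t))+C\mu^2.$$

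Within a period, $\xi$ and $z$ vary by $O(\mu)$, and the functions $\phi_t$ sum to zero. Hence

$$|\xi(t+N)|^2\le(1+C\mu)|\xi(t)|^2+C\mu^2.$$

It follows that $|w(t)-z(t_1)|\le C\sqrt\mu$ for $t_1\le t\le t_1+N$. Every window of the period is used during these steps. For sufficiently small $\mu_0$, one of the steps is therefore successful.

### Step 4: Reaching the Target Region

Start the true recursion from any state at time $i$, with rank $r$. Require that successive columns lie within $\zeta'\le\zeta$ of $s^r$ and that the rank stay unchanged. Each step meets this requirement with conditional probability at least $f_-(\zeta')^m/2$.

After $L$ steps, all windows in use are close to those of $s^r$. Start a nominal run from the weights at that time. By Proposition 2a, the two runs use the same indicator vectors. All other terms of their updates are Lipschitz in the weights and data. Their distance $\Delta_t$ thus satisfies

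$$\Delta_{t+1}\le(1+C\mu)\Delta_t+C\mu(\zeta'+\epsilon).$$

It remains below $C(\zeta'+\epsilon)$ for the $C/\mu$ steps needed in Step 3.

Choose $\zeta'$ and $\epsilon_0$ small, independently of $\mu$. At the first successful nominal step, the true run then has $D\le2\delta'$ if $r=r^*$, and has some $\psi e_k\ge\sigma/2$ otherwise. In the latter case, require at this step that the rank move toward $r^*$. Since $\lambda\lambda^*>0$, (10) gives this move probability at least $\kappa\mu$. Then repeat the procedure with the new rank.

After at most $n$ stages, $r=r^*$ and $D\le2\delta'$. Require the rank to stay unchanged until the elapsed time is a multiple of $T_0$. By the argument for (D.4), $D\le C_3(\delta'+\epsilon)$ at that time, with $C_3$ independent of $\delta'$. Thus $W\le1/2$, provided $\delta'$ and $\epsilon_0$ were chosen small relative to $\delta$.

We have found a multiple $T\le C/\mu$ of $T_0$ such that, from every state,

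$$\mathbb P\Big\{\min_{1\le j\le T/T_0}W(i+jT_0)\le\tfrac12\ \Big|\ \mathcal F_i\Big\}\ge p:=\exp(-C/\mu). \tag{D.8}$$

### Step 5: Global Estimates

By (D.3) and $W\le1$, the sequence $W(i+jT_0)-Cj\sqrt\epsilon$ is a supermartingale. Apply optional sampling at the first $j\ge1$ with $W\le1/2$, capped at $T/T_0$. Then (D.8) gives

$$\mathbb E[W(i+T)\mid\mathcal F_i]\le1-p/2+CT\sqrt\epsilon.$$

Use this bound when $W(i)=1$. When $W(i)<1$, use (D.3) for the first block and the supermartingale property afterward. With $p'=\min\{p/2,\kappa_*\mu\}$, both cases give

$$\mathbb E[W(i+T)\mid\mathcal F_i]\le(1-p')W(i)+CT\sqrt\epsilon.$$

For $0\le t<T_0$, (D.4) and the bound on rank moves give $\mathbb E[W(i+t)\mid\mathcal F_i]\le CW(i)+C\sqrt\epsilon$. Combining these estimates, for all $i$,

$$\mathbb EW(i)\le C\exp(-ip'/T)W(0)+C(T/p')\sqrt\epsilon.$$

The quantities $W$ and $\sqrt{\mathcal E}$ are within constant factors of each other, and $CT/p'\le\exp(C'/\mu)$. This proves (11).

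Finally, let $\epsilon=0$. Then $\sum_i\mathbb EW(i)<\infty$, so almost surely $W(i)\to0$ and the rank is eventually $r^*$. Let $\nu_j$ count the indices $0\le j'<j$ with $W(j'T_0)<1$. By (D.3) and $W\le1$,

$$X_j=W(jT_0)(1-\kappa_*\mu)^{-\nu_j} \tag{D.9}$$

is a nonnegative supermartingale, and is therefore almost surely bounded. The sequence $j-\nu_j$ is also almost surely bounded. Together with (D.4), this proves (12). ∎

## APPENDIX E
## PROOF OF PROPOSITION 5

a) By continuity in (4), we can choose a target, interior in its trained coordinates, and a window $x_0\in(0,1)^n$ with two properties. The components of $x_0+a^*$ are distinct, and the direction $g_0$ at $(x_0,w^*,r^*)$ satisfies

$$\Gamma:=\mu\|g_0\|^2-1>1.$$

With probability $1-\omega$, draw the input uniformly from the cube of half-width $\omega$ about $x_0$. Otherwise draw it uniformly from $[0,1]^n$. Let the windows with negative indices equal $x_0$.

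Put $\Delta=w-w^*$. Suppose that the rank is $r^*$, that $\|\Delta\|\le\omega$, and that all windows in use lie in the small cube. For small $\omega$ there is no clipping, and Proposition 1 gives

$$\Delta^+=\Delta-\mu\langle g_0,\Delta\rangle g_0+O(\omega\|\Delta\|).$$

Split $\Delta$ into components parallel and orthogonal to $g_0$ in the inner product (3). If $\|\Delta_\perp\|\le\|\Delta_\parallel\|$, then

$$\|\Delta^+_\parallel\|\ge(\Gamma-C\omega)\|\Delta_\parallel\|,\qquad\|\Delta^+_\perp\|\le(1+C\omega)\|\Delta_\parallel\|.$$

Choose $\omega$ so small that this cone is preserved and $\Gamma_1:=(1-\omega)\sqrt{\Gamma-C\omega}>1$.

Fix $i$, start from $r(0)=r^*$ and $\Delta(0)=tg_0$, and let $t\downarrow0$. The probability of a rank move before time $i$ tends to zero. The first $i$ windows all lie in the small cube with probability at least $(1-\omega)^i$. Hence

$$\liminf_{t\downarrow0}\frac{\mathbb E\sqrt{\mathcal E(i)}}{\sqrt{\mathcal E(0)}}\ge\kappa\Gamma_1^i,$$

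which is unbounded in $i$.

b) Take $a^*=(-0.1,0,0.1)$ and $a(0)=\bar a=-a^*$. Consider the windows $x=(0.5,t,0.5)$ for $t=0.9,\,0.5,\,0.1$. We have

$$x+\bar a=(0.6,t,0.4),\qquad x+a^*=(0.4,t,0.6).$$

The two medians agree. The median of $x+\bar a$ lies at positions 1, 2, 3, respectively, and differs from the other components by at least $0.1$.

With probability $1-\omega$, choose one of these windows uniformly and add a uniform perturbation from $[-\omega,\omega]^3$. Otherwise draw uniformly from $[0,1]^3$. Put $\Delta=a-\bar a$. For $|\Delta|\le0.03$ and $\omega\le0.01$, the $j$th perturbed window still selects position $j$, and its error is $e=-\Delta_j+O(\omega)$. Therefore

$$\mathbb E[e\,c\cdot\Delta]\le-\tfrac13|\Delta|^2+C\omega. \tag{E.1}$$

Fix $\omega$ so small that the right side is at most a negative constant on the shell $0.01\le|\Delta|\le0.03$.

For small $\mu$, no clipping occurs from the ball $|\Delta|\le0.03$. There the increments of $U=|\Delta|^2/\mu$ equal $2e\,c\cdot\Delta+\mu e^2|c|^2$. They are bounded by a constant, and on the shell their mean is at most $-\kappa$. By a second-order expansion, there is a fixed $\chi>0$ for which $\exp(\chi U)$ has nonpositive drift on the shell. From $|\Delta|<0.01$, its next value is at most $C\exp(10^{-4}\chi/\mu)$.

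Stop the process when it leaves the ball. Markov's inequality bounds the probability of leaving by time $i$ by

$$\big(1+Ci\exp(10^{-4}\chi/\mu)\big)\exp(-9\cdot10^{-4}\chi/\mu).$$

Inside the ball, $|a-a^*|\ge\sqrt{0.08}-0.03>1/4$. This gives the stated probability bound.

The gradient of the mean squared error is $-2\mathbb E[ec]$. By (E.1), its radial component is positive on the boundary of the ball, so a local minimum lies inside. Its value is positive by (5), continuity, and (6), whereas the value at $a^*$ is zero. ∎

## APPENDIX F
## PROOF OF PROPOSITION 6

Choose a cube $K$ centered at $w^*$, so small that it is a design box and that $\mu G(\lambda^*)<2$ with the rank untrained. We may assume $w(0)\in K$, since otherwise the claim is vacuous for large $C$.

On the same data, run (9) with the running gain and the rank held at $r^*$. Steps 1 and 2 of Appendix D apply with $\bar\mu=\mu$, so (D.9) is a nonnegative supermartingale. Fix $0<t<1$. By the maximal inequality, with probability at least $1-W(0)/t$ we have $X_j<t$ for all $j$.

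On this event $\nu_j=j$, and so $W(jT_0)\le t(1-\kappa_*\mu)^j$. By (D.4), $D(i)$ decays exponentially and $\sum_iD(i)\le Ct^2$, where $C$ may now depend on $\mu$.

For a sufficiently small fixed $t$, clipping never acts on this event. The total movement of $\rho$ in (8) is at most $C\sum_iD(i)$, which is then too small to change the rank. By induction, the original algorithm coincides with the auxiliary run. Finally, $W(0)\le C|w(0)-w^*|^{1/2}$. ∎
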